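\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{dfn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\Z}{\mathcal{Z}}

\title{Uniqueness and discrete-time approximation of characteristics in fully convex optimal control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The subgradients of the value function of a convex Bolza problem travel along the trajectories of a Hamiltonian differential inclusion, and these trajectories may branch. We prove that the initial points from which branching is possible form a countably rectifiable set of codimension at least one. This holds for every proper, lower semicontinuous, convex Lagrangian, with time dependence, state constraints and impulses allowed, and with no growth or qualification condition. The resulting flow preserves volume and has a symplectic derivative almost everywhere. For Lipschitz Hamiltonians we then show that the flow has bounded variation, and that all discrete-time characteristics converge to it in measure at the optimal first order. Examples show that the codimension is sharp and that the uniqueness theorem is false in discrete time.
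\end{abstract}

\section{Introduction}
We consider the Bolza problem
\[\text{Minimize }\int_\tau^T L_t(x(t),\dot x(t))\,dt+g(x(T))\]
over the arcs $x:[\tau,T]\to\R^n$ with $x(\tau)=\xi$, where $g$ is convex and each $L_t$ is jointly convex. Its value is denoted by $V(\tau,\xi)$. The Hamiltonian $H_t(x,p):=\sup_v\{p\cdot v-L_t(x,v)\}$ is concave in $x$ and convex in $p$, and the \emph{characteristics} of the problem are the solutions of
\begin{equation}\label{eq:ham}
(-\dot p(t),\dot x(t))\in\partial H_t(x(t),p(t)).
\end{equation}

The duality theory of these problems is due to Rockafellar \cite{Roc70,Roc76}, who began the study of \eqref{eq:ham} as an initial value problem in \cite{Roc70b}. Rockafellar and Wolenski \cite[Theorem 2.4]{RW1} proved, under growth conditions, that \eqref{eq:ham} transports the subgradients of $V$. Their characteristic method was extended to state constraints and arcs of bounded variation by Hermosilla and Wolenski \cite{HW}. Deride, Hermosilla and Solla \cite{DHS}, whose paper is our starting point, obtained it in discrete time, where \eqref{eq:ham} becomes
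\begin{equation}\label{eq:dham}
(-\Delta p_k,\Delta x_k)\in\partial H_k(x_{k-1},p_k).
\end{equation}
A stochastic version appears in \cite{ADH}.

In all these works the evolution is set-valued. Our aim is to answer two questions that this raises. Do a state and a subgradient determine the characteristic? And do the solutions of \eqref{eq:dham} follow those of \eqref{eq:ham} when the time step is small?

The closest earlier results come from the theory of rough vector fields. If $H$ is Lipschitz, then \eqref{eq:ham} is driven by a divergence-free field of locally bounded variation \cite{AA}. Ambrosio's extension \cite{Amb} of the DiPerna--Lions theory \cite{DL} then gives an essentially unique \emph{selection} of trajectories with bounded compression, and the selected trajectories essentially do not meet \cite{ABRV}. This says nothing about the remaining trajectories, any of which may be optimal for some terminal cost. Uniqueness among all trajectories, for almost every initial point, is known for $W^{1,q}$ fields when $q$ exceeds the dimension \cite{CC}. It can fail for smaller $q$ \cite{BCD}, even for autonomous Hamiltonian fields \cite{GS}. Moreover, that theory does not cover infinite Hamiltonians or impulses. As for discretization, the error estimates of \cite{CCCDS} for rough fields are logarithmic in the step. Those of \cite{San}, for a regularized form of \eqref{eq:dham}, concern the optimal value.

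This paper makes two contributions. The first is that, for an arbitrary convex Lagrangian, characteristics are unique outside a countably rectifiable set of codimension one (Theorem \ref{thm:unique}). They also obey Liouville's theorem and a Lipschitz-type estimate whose constant depends only on $n$ (Theorem \ref{thm:liouville}). The second is that, for Lipschitz Hamiltonians, all solutions of \eqref{eq:dham} converge at first order in measure (Theorem \ref{thm:discrete}). This is the order of the scheme for smooth data, although the vector field may have a dense set of discontinuities.

The proofs draw on several known ideas. The monotonicity of $(x_1-x_2)\cdot(p_1-p_2)$ along pairs of characteristics goes back to \cite{Roc70b}, and the link between endpoints of characteristics and subgradients of a convex kernel appears in \cite{RW2}. We use Minty's parametrization \cite{Min} in the geometric manner of Alberti and Ambrosio \cite{AA}, together with the Yosida approximation \cite{Bre}. The connectedness properties of limits of homeomorphisms are classical; see \cite{You}. Integrating local averages of the derivative of a field along its trajectories is a device of Crippa and De Lellis \cite{CDL}.

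\subsection{Notation and essentials}
We set $d:=2n$ and write points of $\R^d$ as $z=(x,p)$. We define
\[Q(z):=x\cdot p,\qquad \sigma z:=(p,x),\]
so that $\frac{d}{dt}Q(z)=\sigma\dot z\cdot z$ along absolutely continuous arcs. The linear map $M:\R^d\times\R^d\to\R^d$ given by $M(z_0,z_1):=(x_0-p_0,\,x_1+p_1)$ satisfies
\begin{equation}\label{eq:minty}
|M(z_0,z_1)|^2=|z_0|^2+|z_1|^2+2\big(Q(z_1)-Q(z_0)\big).
\end{equation}

Open balls are written $B(z,r)$, with $B_r:=B(0,r)$. The outer Lebesgue measure of $E$ is $|E|$, and $C_n$ denotes constants depending only on $n$. A subset of $\R^d$ is \emph{countably $(d-1)$-rectifiable} if it is covered by countably many Lipschitz images of $\R^{d-1}$. Such a set has Hausdorff dimension at most $d-1$. We use the theorems of Kirszbraun and Rademacher, the area formula and the weak-type maximal inequality in their usual forms \cite{Fed,Mat}.

The relation $(-b,a)\in\partial H_t(x,p)$ means that $-b$ is a supergradient of $H_t(\cdot,p)$ at $x$ and $a$ is a subgradient of $H_t(x,\cdot)$ at $p$. When $L_t$ is proper, convex and lower semicontinuous (l.s.c.), it is equivalent to $(b,p)\in\partial L_t(x,a)$; see \cite[Theorem 37.5]{RocBook}.

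\section{Fully convex Hamiltonian systems}
We take $0$ as the initial time. Besides $L$, the data include sets $\X(t),\PP(t)\subset\R^n$, which are the primal and dual state constraints. Our standing assumption is
\begin{equation}\tag{A}\label{hyp:A}
\begin{cases}
L_t\text{ is proper, convex and l.s.c. for every }t\in[0,T];\\
\X(t)\text{ and }\PP(t)\text{ are closed and convex for every }t\in[0,T].
\end{cases}
\end{equation}
The next definition is modelled on the optimality conditions of \cite{Roc76}; see also \cite{HW}.

\begin{dfn}\label{dfn:traj}
Let $0<T'\le T$. A right-continuous function of bounded variation $z=(x,p):[0,T']\to\R^d$ is a \emph{trajectory} on $[0,T']$ if:
\begin{enumerate}
\item[(i)] $(\dot p(t),p(t))\in\partial L_t(x(t),\dot x(t))$ for almost every $t$;
\item[(ii)] $z(t-)$ and $z(t)$ belong to $\X(t)\times\PP(t)$ for all $t\in(0,T']$;
\item[(iii)] the singular part of the measure $dz$ on $(0,T']$ is $(\alpha,\beta)\,\nu$ for a measure $\nu\ge0$, where for $\nu$-almost every $t$ the vector $\beta(t)$ is normal to $\X(t)$ at $x(t-)$ and $x(t)$, and $\alpha(t)$ is normal to $\PP(t)$ at $p(t-)$ and $p(t)$.
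\end{enumerate}
\end{dfn}

\begin{rem}
In duality theory, $\X(t)$ and $\PP(t)$ are the closures of the state constraints implicit in $L_t$ and in its conjugate. We need no such link, and no regularity in $t$. For $\X\equiv\PP\equiv\R^n$, the trajectories are exactly the absolutely continuous solutions of \eqref{eq:ham}.
\end{rem}

For $t\in(0,T]$, let $G_t\subset\R^d\times\R^d$ be the closure of the set of pairs $(z(0),z(t))$, where $z$ ranges over the trajectories on $[0,t]$.

\subsection{Monotonicity}
We first remove the impulses by a change of time.

\begin{prop}\label{prop:mono}
Let $z_1,\dots,z_k$ be trajectories on $[0,t]$. There are $\ell>0$ and $1$-Lipschitz arcs $y_i=(x_i,p_i):[0,\ell]\to\R^d$, with the same endpoints as $z_i$, such that for every cycle of indices $i_1,\dots,i_m,i_{m+1}=i_1$ the function
\[\sum_{j=1}^m p_{i_j}\cdot(x_{i_{j+1}}-x_{i_j})\]
is nonincreasing on $[0,\ell]$. In particular, each $Q(y_i-y_j)$ is nondecreasing.
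\end{prop}

\begin{proof}
Let $\theta:=ds+\sum_i|dz_i|$ on $(0,t]$, and write $dz_i=(\alpha_i,\beta_i)\,\theta$ with Borel densities of norm at most one. Set $\varphi(s):=\theta((0,s])$, $\ell:=\varphi(t)$ and $s(r):=\min\{s\mid\varphi(s)\ge r\}$. The map $s(\cdot)$ sends Lebesgue measure on $(0,\ell]$ to $\theta$. Define
\[y_i(r):=z_i(0)+\int_0^r(\alpha_i,\beta_i)(s(r'))\,dr'.\]
Then $y_i(\varphi(s))=z_i(s)$, and $y_i(r)$ lies on the segment $[z_i(s-),z_i(s)]$ for $s=s(r)$.

Label the cycle $1,\dots,m$. For almost every $r$, the derivative of the sum is
\[\sum_i\big[\beta_i\cdot(x_{i+1}-x_i)+p_i\cdot(\alpha_{i+1}-\alpha_i)\big]
=\sum_i\big[\beta_i\cdot(x_{i+1}-x_i)+\alpha_{i+1}\cdot(p_i-p_{i+1})\big],\]
where $(x_i,p_i)=y_i(r)$ and the densities are evaluated at $s=s(r)$. Write $\theta=\varrho\,ds+\theta^{\rm sing}$.

For Lebesgue almost every $s$, we have $y_i(r)=z_i(s)$ and $\varrho\,(\alpha_i,\beta_i)=\dot z_i(s)$. By (i), the left side multiplied by $\varrho$ is at most
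\[\sum_i\big[L_s(x_{i+1},\varrho\alpha_{i+1})-L_s(x_i,\varrho\alpha_i)\big]=0.\]

For $\theta^{\rm sing}$-almost every $s$, all the points $y_i(r)$ lie in $\X(s)\times\PP(s)$, by (ii). A vector that is normal to a convex set at two points is normal along the segment joining them. Hence, by (iii), $\beta_i$ is normal to $\X(s)$ at $x_i$ and $\alpha_i$ is normal to $\PP(s)$ at $p_i$. Every term on the right side is then nonpositive.

The last assertion is the case $m=2$.
\end{proof}

\subsection{Approximation by homeomorphisms}
We call $f:\R^d\to\R^d$ \emph{admissible} if it is $1$-Lipschitz and is a locally uniform limit of homeomorphisms of $\R^d$ onto itself. Monotonicity alone gives a Lipschitz parametrization of $G_t$. The point of the next result is that both of its components can be taken admissible.

\begin{prop}\label{prop:param}
If $G_t\ne\emptyset$, there is a $1$-Lipschitz map $F=(f_0,f_1):\R^d\to\R^d\times\R^d$ such that $f_0$ and $f_1$ are admissible and
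\[M(F(u))=u\quad\forall u\in\R^d,\qquad F(M\gamma)=\gamma\quad\forall\gamma\in G_t.\]
\end{prop}

\begin{proof}
\emph{Step 1: Lipschitz fields.} Let $W(r,z)$ be measurable in $r\in[0,\ell]$, and monotone and uniformly Lipschitz in $z$, with $W(\cdot,0)$ bounded. The time-$\ell$ map $\Psi$ of the equation $\sigma\dot\zeta=W(r,\zeta)$ is a homeomorphism of $\R^d$. For any two solutions, $Q(\zeta-\zeta')$ is nondecreasing. By \eqref{eq:minty}, the map $m(z):=M(z,\Psi z)$ satisfies
\[|m(z)-m(z')|^2\ge|z-z'|^2+|\Psi z-\Psi z'|^2.\]
Thus $m$ is injective and has closed range. Its range is also open, by invariance of domain, so $m$ is a homeomorphism onto $\R^d$. Consequently $F^W:=(m^{-1},\Psi\circ m^{-1})$ is $1$-Lipschitz, its components are homeomorphisms, and $M\circ F^W$ is the identity.

\emph{Step 2: finitely many trajectories.} Let $\gamma_1,\dots,\gamma_k$ be endpoint pairs of trajectories on $[0,t]$. Take the arcs $y_i$ of Proposition \ref{prop:mono} and put $w_i:=\sigma\dot y_i$. Then $(w_i-w_j)\cdot(y_i-y_j)\ge0$ almost everywhere. For $\varepsilon>0$ and almost every $r$, the assignment
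\[y_i(r)+\varepsilon w_i(r)\longmapsto y_i(r)-\varepsilon w_i(r)\]
is therefore well defined and $1$-Lipschitz. By Kirszbraun's theorem it extends to a $1$-Lipschitz map $\Gamma_r$ of $\R^d$.

The extension can be chosen measurably in $r$. Indeed, the data are bounded, so all extensions lie in one set of maps that is compact for locally uniform convergence. The interpolation conditions define a closed relation between data and maps, so the Kuratowski--Ryll-Nardzewski selection theorem applies.

Set $W(r,z):=(z-\Gamma_r(z))/(2\varepsilon)$. This field is as in Step 1, it satisfies $W(r,y_i+\varepsilon w_i)=w_i$, and
\[(W(r,z)-W(r,z'))\cdot(z-z')\ge\varepsilon|W(r,z)-W(r,z')|^2.\]
Let $\zeta$ solve $\sigma\dot\zeta=W(r,\zeta)$. Taking $z=\zeta$ and $z'=y_i+\varepsilon w_i$ gives
\[\frac{d}{dr}Q(\zeta-y_i)=(W-w_i)\cdot(\zeta-y_i)\ge\varepsilon|W-w_i|^2+\varepsilon(W-w_i)\cdot w_i\ge-\frac\varepsilon4 .\]
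Choose the solution with $M(\zeta(0),\zeta(\ell))=M\gamma_i$. Then \eqref{eq:minty} yields $|F^W(M\gamma_i)-\gamma_i|^2\le\varepsilon\ell/2$.

\emph{Step 3: passage to the limit.} Let $(\gamma_i)$ be a sequence of endpoint pairs that is dense in $G_t$. By Step 2 there are fields $W_k$ with $|F^{W_k}(M\gamma_i)-\gamma_i|\le1/k$ for $i\le k$. By the Arzel\`a--Ascoli theorem, a subsequence of $(F^{W_k})$ converges locally uniformly. Its limit has the required properties.
\end{proof}

For an admissible map $f$, let $\Z(f)$ be the union of the images under $f$ of all spheres with rational center and radius. This set is $\sigma$-compact and countably $(d-1)$-rectifiable.

\begin{prop}\label{prop:adm}
Let $f$ be admissible, let $u,u'\in\R^d$, and put $\rho:=|u-u'|$.
\begin{enumerate}
\item[(a)] Every sphere with $u$ inside and $u'$ outside contains a point $v$ with $f(v)\in[f(u),f(u')]$.
\item[(b)] If $f(u)=f(u')\notin\Z(f)$, then $u=u'$.
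\item[(c)] If $r>0$ and $|f(u)-f(u')|\le r$, then
\[\rho\le 2^{d+1}\,r\;\frac{\big|B(u,\rho+r)\cap f^{-1}\big(B(f(u),2r)\big)\big|}{|B_{2r}|}.\]
\end{enumerate}
\end{prop}

\begin{proof}
Let $f^k\to f$ be the approximating homeomorphisms. The preimage under $f^k$ of the segment $[f^k(u),f^k(u')]$ is an arc from $u$ to $u'$, so it meets the sphere at some point $v_k$. Any cluster point of $(v_k)$ proves (a). Part (b) follows, since two distinct points are separated by a rational sphere.

For (c), part (a) provides, for each $s\in[0,\rho]$, a point $v_s$ with $|v_s-u|=s$ and $|f(v_s)-f(u)|\le r$. The balls $B(v_{2jr},r)$, for integers $0\le j\le\rho/(2r)$, are disjoint and lie in the set appearing in the numerator. There are more than $\rho/(2r)$ of them, and each has measure $2^{-d}|B_{2r}|$.
\end{proof}

\section{Uniqueness of characteristics}
We can now prove the main result.

\begin{thm}\label{thm:unique}
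Under \eqref{hyp:A}, there is a countably $(2n-1)$-rectifiable set $\Z\subset\R^{2n}$ with the following property. Two trajectories on an interval $[0,T']$ that start from the same point outside $\Z$ coincide on $[0,T')$. If $T'=T$, they coincide on $[0,T]$.
\end{thm}

\begin{proof}
For each $t\in(\mathbb Q\cap(0,T))\cup\{T\}$ with $G_t\neq\emptyset$, take the map $(f_0,f_1)$ of Proposition \ref{prop:param}. Let $\Z$ be the union of the countably many sets $\Z(f_0)$ so obtained.

Suppose $y(0)=z(0)\notin\Z$, and let $t\le T'$ be one of these times. The points $u=M(z(0),z(t))$ and $u'=M(y(0),y(t))$ satisfy $f_0(u)=f_0(u')\notin\Z(f_0)$. Hence $u=u'$, and $y(t)=f_1(u')=f_1(u)=z(t)$. Right-continuity gives the conclusion.
\end{proof}

The trajectories thus define a flow, on the set of initial points from which they exist. Its basic properties are as follows.

\begin{thm}\label{thm:liouville}
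Assume \eqref{hyp:A} and fix $t\in(0,T]$. All trajectories below are defined on $[0,t]$.
\begin{enumerate}
\item[(a)] For any family of trajectories, the set of initial points and the set of terminal points have the same outer Lebesgue measure.
\item[(b)] If $z$ is a trajectory and $z(0)$ lies outside a fixed null set, there is a symplectic matrix $S$ such that, uniformly over all trajectories $y$,
\[y(t)-z(t)=S\,(y(0)-z(0))+o(|y(0)-z(0)|).\]
\item[(c)] For every $R>0$ there is $k_R:\R^{2n}\to[0,\infty]$, with $|\{k_R>\lambda\}|\le C_nR^{2n}/\lambda$ for all $\lambda>0$, such that
\[|y(t)-z(t)|\le k_R(z(0))\,|y(0)-z(0)|\]
whenever $k_R(z(0))<\infty$ and the trajectories $y,z$ have their endpoints in $B_R$.
\end{enumerate}
\end{thm}

\begin{proof}
We may assume $G_t\ne\emptyset$. Take $F$ from Proposition \ref{prop:param}, and let $\Sigma:=M(G_t)=F^{-1}(G_t)$, a closed set.

By Proposition \ref{prop:mono}, the pairs $\big((x_0,x_1),(-p_0,p_1)\big)$ with $(z_0,z_1)\in G_t$ form a cyclically monotone set. Such a set lies in the graph of the subdifferential of a proper l.s.c. convex function $E$ \cite[Theorem 24.8]{RocBook}. For $u\in\Sigma$, the point $F(u)$ is therefore given by
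\[(x_0,x_1)=\operatorname{prox}_E(u),\qquad(-p_0,p_1)=u-\operatorname{prox}_E(u).\]
The proximal map is a Lipschitz gradient, so its derivative $P$ exists and is symmetric almost everywhere. Two Lipschitz maps that agree on $\Sigma$ have the same derivative almost everywhere on $\Sigma$. Let $\omega((x,p),(x',p')):=x\cdot p'-x'\cdot p$. For almost every $u\in\Sigma$ and all $a,b\in\R^d$, we obtain
\begin{equation}\label{eq:sympl}
\omega(Df_1a,Df_1b)-\omega(Df_0a,Df_0b)=Pa\cdot(I-P)b-Pb\cdot(I-P)a=0.
\end{equation}
In particular, $|\det Df_0|=|\det Df_1|$ almost everywhere on $\Sigma$.

(a) By Proposition \ref{prop:adm}(b), almost every point has at most one preimage under $f_0$, and likewise under $f_1$. The area formula then gives $|f_0(\Sigma')|=|f_1(\Sigma')|$ for every Borel set $\Sigma'\subset\Sigma$. Let $D$ be a Borel set containing the initial points of the family, and take $\Sigma'=\Sigma\cap f_0^{-1}(D)$. The terminal points lie in $f_1(\Sigma')$, whose measure is at most $|D|$. This proves one inequality, and the other is symmetric.

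(b) Discard the points of $\Sigma$ at which $F$ is not differentiable, \eqref{eq:sympl} fails, or $\det Df_0=0$. Their image under $f_0$ is null by the area formula. Suppose $u=M(z(0),z(t))$ has not been discarded. There are $c,s>0$ with $|f_0(v)-f_0(u)|\ge c|v-u|$ whenever $|v-u|\le s$. By Proposition \ref{prop:adm}(a), $|f_0(v)-f_0(u)|\ge cs$ for all other $v$. Hence, if $|y(0)-z(0)|<cs$, the point $u'=M(y(0),y(t))$ satisfies $|u'-u|\le|y(0)-z(0)|/c$. The expansion follows with $S=Df_1(u)Df_0(u)^{-1}$, which is symplectic by \eqref{eq:sympl}.

(c) Let $\mu$ be the image under $f_0$ of Lebesgue measure on $B_{8R}$, and set
\[k_R(z):=2^{d+1}\sup_{r>0}\frac{\mu(B(z,r))}{|B_r|}.\]
The distribution bound is the weak-type maximal inequality. If $y,z$ have their endpoints in $B_R$, then $u,u'\in B_{2R}$. For $|y(0)-z(0)|<r<2R$, Proposition \ref{prop:adm}(c) gives
\[|y(t)-z(t)|\le|u-u'|\le r\,k_R(z(0)).\]
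Now let $r$ decrease to $|y(0)-z(0)|$.
\end{proof}

The set $\Z$ does not depend on the terminal cost, which gives the following consequence for the Bolza problem.

\begin{cor}\label{cor:opt}
Assume \eqref{hyp:A}, with $L$ a normal integrand and $\X\equiv\PP\equiv\R^n$. Let $g$ be any proper convex function. Let $(x,p)$ be a trajectory on $[0,T]$ starting from $(\xi,-\eta)\notin\Z$, such that $x$ has finite cost and $-p(T)\in\partial g(x(T))$. Then $x$ is the only absolutely continuous minimizer for $V(0,\xi)$.
\end{cor}

\begin{proof}
If $\hat x$ is absolutely continuous and $\hat x(0)=\xi$, condition (i) gives
\[L_t(\hat x,\dot{\hat x})-L_t(x,\dot x)\ge\tfrac{d}{dt}\big[p\cdot(\hat x-x)\big]\quad\text{a.e.}\]
Integrating and using the transversality condition shows that $x$ is optimal. If $\hat x$ is optimal too, then equality holds almost everywhere, so $(\dot p,p)\in\partial L_t(\hat x,\dot{\hat x})$. Thus $(\hat x,p)$ is a trajectory from $(\xi,-\eta)$, and $\hat x=x$.
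\end{proof}

Under the hypotheses of \cite[Theorem 2.4]{RW1}, read with time reversed, such a trajectory exists for every $\eta\in\partial V(0,\cdot)(\xi)$. Outside $\Z$, a state and one subgradient therefore determine the whole optimal arc, whatever $g$ is.

\section{Convergence of discrete-time characteristics}
In this section $\X\equiv\PP\equiv\R^n$, and we also assume, for some $\Lambda>0$,
\begin{equation}\tag{H}\label{hyp:H}
\begin{cases}
H_t(z)\text{ is finite and measurable in }t,\text{ with }H_t(0)=0;\\
|w|\le\Lambda\text{ for all }t\in[0,T],\ z\in\R^d\text{ and }w\in\partial H_t(z).
\end{cases}
\end{equation}
The condition $H_t(0)=0$ is a normalization, and the global bound is relaxed in Remark \ref{rem:local}. The operator
\[A_t(z):=\{(b,a)\mid(-b,a)\in\partial H_t(z)\}\]
has nonempty values and is maximal monotone \cite[Corollary 37.5.2]{RocBook}. System \eqref{eq:ham} reads $\sigma\dot z\in A_t(z)$.

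For a step $h=T/N$, a \emph{discrete-time trajectory} is a sequence $\{(x_k,p_k)\}_{k=0}^N$ such that
\[(p_{k-1}-p_k,\;x_k-x_{k-1})\in\partial H^h_k(x_{k-1},p_k),\qquad H^h_k:=\int_{(k-1)h}^{kh}H_t\,dt,\]
for $k=1,\dots,N$. This is the system of \cite{DHS}. When $L$ is autonomous, it corresponds to the discrete Lagrangian $hL(x,v/h)$. We treat it as a special case of the following notion.

\begin{dfn}
Let $\delta\ge0$. An absolutely continuous arc $y$ on $[0,T]$ is a \emph{$\delta$-trajectory} if, for almost every $t$, there is $\bar y(t)$ with $|\bar y(t)-y(t)|\le\delta$ and $\sigma\dot y(t)\in A_t(\bar y(t))$.
\end{dfn}

\subsection{Existence and stability}

\begin{prop}\label{prop:exist}
Assume \eqref{hyp:H}.
\begin{enumerate}
\item[(a)] A uniform limit of $\delta_j$-trajectories with $\delta_j\to0$ is a trajectory.
\item[(b)] Let $t\in[0,T]$ and $u\in\R^d$. There is a trajectory on $[0,T]$ with $z(t)=u$. There is also one with $M(z(0),z(t))=u$, and this equation determines the pair $(z(0),z(t))$.
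\item[(c)] Discrete-time trajectories exist from every initial point, and each is the restriction to the grid of a $\Lambda h$-trajectory.
\end{enumerate}
\end{prop}

\begin{proof}
An absolutely continuous arc is a trajectory exactly when, for all $(\xi,q)\in\R^d$,
\[H_t(x,q)-H_t(\xi,p)\ge\dot x\cdot(q-p)+\dot p\cdot(\xi-x)\quad\text{a.e.}\]
It is enough to test rational $(\xi,q)$. After integration over subintervals, this inequality is stable under uniform convergence of $\Lambda$-Lipschitz arcs and of Hamiltonians. A $\delta$-trajectory satisfies it up to an error $3\Lambda\delta$. This proves (a).

For (b), mollify $H_t$ in $z$. The mollified systems are of the type considered in Step 1 of Proposition \ref{prop:param}, so both problems are solvable for them. The solutions are $\Lambda$-Lipschitz. They are also uniformly bounded; for the second problem this follows from $|M(z,z)|=\sqrt2\,|z|$. We pass to the limit as above. Uniqueness of the pair follows from \eqref{eq:minty} and Proposition \ref{prop:mono}.

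For (c), Kakutani's theorem solves $p_k\in p_{k-1}-\partial_xH^h_k(x_{k-1},p_k)$. We then choose $x_k-x_{k-1}\in\partial_pH^h_k(x_{k-1},p_k)$. Given any discrete-time trajectory, recall that the subdifferential of an integral of equi-Lipschitz convex functions is the integral of their subdifferentials \cite[Theorem 2.7.2]{Cla}. Applied in each variable, this gives an interpolating arc $y$ with $\sigma\dot y(t)\in A_t(x_{k-1},p_k)$ on the $k$th step. On that step,
\[|y(t)-(x_{k-1},p_k)|\le\Lambda\big(t-(k-1)h\big)+\Lambda(kh-t)=\Lambda h.\qedhere\]
\end{proof}

For $z\notin\Z$, let $t\mapsto\Phi_t(z)$ be the unique trajectory from $z$. By part (a) and compactness, it depends continuously on $z\notin\Z$, and all discrete-time trajectories from $z$ converge to it uniformly as $h\to0$. To obtain a rate we need the next estimates.

\begin{prop}\label{prop:avg}
Assume \eqref{hyp:H} and let $r>0$. There are nonnegative functions $\Theta_t(z,r)$, measurable in $z$, and $m_t(z,r)$, measurable in $(t,z)$, such that:
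\begin{enumerate}
\item[(a)] if $y,z$ are trajectories and $|y(0)-z(0)|\le r$, then $|y(t)-z(t)|\le r\,\Theta_t(z(0),r)$;
\item[(b)] if $w\in A_t(z)$, $w'\in A_t(z')$ and $|z'-z|\le r$, then $|w'-w|\le r\,m_t(z,r)$;
\item[(c)] with $I(z,r):=\int_0^Tm_s(\Phi_s(z),r)\,ds$, we have for all $R>0$ and $t\in(0,T]$
\[\int_{B_R}\big(\Theta_t(z,r)+I(z,r)\big)\,dz\le C_n(R+r+\Lambda T)^d.\]
\end{enumerate}
\end{prop}

\begin{proof}
For admissible $f$, set $\Theta_f(z,r):=2^{d+1}|f^{-1}(B(z,2r))|/|B_{2r}|$. By Proposition \ref{prop:adm}(c), $|f(u)-f(u')|\le r$ implies $|u-u'|\le r\,\Theta_f(f(u),r)$. By Fubini's theorem,
\begin{equation}\label{eq:fubini}
\int_{B_R}\Theta_f(z,r)\,dz\le2^{d+1}|f^{-1}(B_{R+2r})|.
\end{equation}

Let $\Theta_t:=\Theta_{f_0}$, where $F=(f_0,f_1)$ parametrizes $G_t$. Then (a) holds. By Proposition \ref{prop:exist}(b), every $F(u)$ is the endpoint pair of a trajectory. Hence $|u|\le2(|f_0(u)|+\Lambda T)$, and \eqref{eq:fubini} gives the bound for $\Theta_t$.

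The resolvent $J_t:=(\mathrm{Id}+TA_t)^{-1}$ is everywhere defined, monotone and $1$-Lipschitz \cite{Min}. It is admissible, being the limit of the homeomorphisms $J_t+\varepsilon\,\mathrm{Id}$. It is measurable in $t$, because $J_t(u_1,u_2)$ is the unique saddle point of $TH_t(x,p)-\frac12|x-u_1|^2+\frac12|p-u_2|^2$. Set $m_t:=(1+\Theta_{J_t})/T$. Taking $u=z+Tw$ and $u'=z'+Tw'$ proves (b).

Finally, Theorem \ref{thm:liouville}(a) gives
\[\int_{B_R}m_s(\Phi_s(z),r)\,dz\le\int_{B_{R+\Lambda T}}m_s(z,r)\,dz.\]
Since $|u-J_s(u)|\le\Lambda T$, the bound for $I$ follows from \eqref{eq:fubini}.
\end{proof}

Part (a) concerns one time. The next result controls all times at once, using $m_t$ at a single scale.

\begin{prop}\label{prop:tube}
Assume \eqref{hyp:H}. Let $y,z$ be trajectories on $[0,T]$ with $z(0)\notin\Z$, $|y(0)-z(0)|\le r$ and $|y(T)-z(T)|\le r$. Then
\[\max_{[0,T]}|y-z|\le3r\exp I(z(0),r).\]
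\end{prop}

\begin{proof}
Put $w=\sigma\dot z$, $w'=\sigma\dot y$ and $D:=(w'-w)\cdot(y-z)\ge0$. Since $D=\frac{d}{dt}Q(y-z)$ and $|Q(\cdot)|\le\frac12|\cdot|^2$, we have $\int_0^TD\,dt\le r^2$.

At a time when $w'\ne w$, let $v:=r(w'-w)/|w'-w|$ and choose $w''\in A_t(z+v)$. Monotonicity gives $(w'-w'')\cdot(y-z-v)\ge0$, that is,
\[r|w'-w|\le D-(w''-w)\cdot(y-z-v).\]
Let $\phi:=|y-z|+r$. By Proposition \ref{prop:avg}(b), almost everywhere
\[\dot\phi\le|w'-w|\le D/r+m_t(z(t),r)\,\phi.\]
Since $\phi(0)\le2r$, Gr\"onwall's inequality gives the claim.
\end{proof}

\subsection{First-order convergence}

\begin{thm}\label{thm:discrete}
Assume \eqref{hyp:H}. Let $R>0$ and $K:=(R+\Lambda T)^{2n}$.
\begin{enumerate}
\item[(a)] Each $\Phi_t$ has locally bounded variation, and $|D\Phi_t|(B_R)\le C_nK$.
\item[(b)] For all $\delta>0$ and $\lambda\ge2$ there is a set $\mathcal E\subset B_R$ with $|\mathcal E|\le C_nK/\log\lambda$, such that every $\delta$-trajectory with $y(0)\in B_R\setminus\mathcal E$ satisfies
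\[\max_{0\le t\le T}|y(t)-\Phi_t(y(0))|\le\lambda\delta.\]
\end{enumerate}
In particular, for each step $h$ and for $z_0\in B_R$ outside a set of measure at most $C_nK/\log\lambda$, every discrete-time trajectory from $z_0$ satisfies
\[\max_{0\le k\le N}|(x_k,p_k)-\Phi_{kh}(z_0)|\le\lambda\Lambda h.\]
\end{thm}

\begin{proof}
By Proposition \ref{prop:avg},
\[\int_{B_R}|\Phi_t(z+v)-\Phi_t(z)|\,dz\le C_n|v|\,(R+|v|+\Lambda T)^d\qquad\forall v\in\R^d,\]
which proves (a). We prove (b) in three steps.

\emph{Step 1: the exceptional set.} Let $\kappa\ge2$ and $\rho:=21\kappa^3\delta$. We claim that the error is at most $4\kappa^2\rho=84\kappa^5\delta$ outside a set of measure at most $C_nK/\log\kappa$. This implies (b). Indeed, for $\lambda\ge84^2$ we take $\kappa=(\lambda/84)^{1/5}\ge\lambda^{1/10}$, and for smaller $\lambda$ we take $\mathcal E=B_R$.

The error never exceeds $2\Lambda T$, so we may assume $5\kappa^2\rho\le3\Lambda T$. Consider the points $z_0\in B_R\setminus\Z$ at which
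\[\Theta_T(z_0,\rho)\le\kappa,\qquad I(z_0,\kappa\rho)\le\log\kappa,\qquad I(z_0,5\kappa^2\rho)\le\kappa.\]
By Proposition \ref{prop:avg}(c) and Chebyshev's inequality, the remaining points of $B_R$ have measure at most $C_nK/\log\kappa$.

Fix such a point $z_0$ and put $z(t):=\Phi_t(z_0)$. A trajectory $\hat z$ that starts within $\rho$ of $z_0$ ends within $\kappa\rho$ of $z(T)$. Proposition \ref{prop:tube}, with $r=\kappa\rho$, then gives
\begin{equation}\label{eq:tube}
|\hat z(0)-z_0|\le\rho\quad\Longrightarrow\quad\max_{[0,T]}|\hat z-z|\le3\kappa^2\rho.
\end{equation}

\emph{Step 2: comparison trajectories.} Let $y$ be a $\delta$-trajectory from $z_0$. For each $t$, choose a trajectory $z^t$ on $[0,T]$ with $M(z^t(0),z^t(t))=M(y(0),y(t))$, and set
\[e(t):=\big(|z^t(0)-y(0)|^2+|z^t(t)-y(t)|^2\big)^{1/2}.\]
By Proposition \ref{prop:exist}(b), $e$ is well defined and $e(0)=0$. It is also continuous. Indeed, if $t_j\to t$, the arcs $z^{t_j}$ are bounded and equi-Lipschitz, and each of their cluster points is a trajectory satisfying the equation that defines $z^t$.

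The monotonicity of $A_s$ gives
\[\frac{d}{ds}Q(y-z^t)=\sigma(\dot y-\dot z^t)\cdot\big[(\bar y-z^t)+(y-\bar y)\big]\ge-\delta\,|\dot y-\dot z^t|.\]
By \eqref{eq:minty}, it follows that
\begin{equation}\label{eq:e}
e(t)^2\le2\delta\int_0^t|\dot y(s)-\dot z^t(s)|\,ds.
\end{equation}

\emph{Step 3: $e$ stays below $\rho$.} If $e(s)\le\rho$, then \eqref{eq:tube} applies to $z^s$, and so
\begin{equation}\label{eq:close}
|y(s)-z(s)|\le\rho+3\kappa^2\rho\le4\kappa^2\rho.
\end{equation}
Suppose that $e$ first reaches $\rho$ at time $t$. By \eqref{eq:tube} and \eqref{eq:close}, both $z^t(s)$ and $\bar y(s)$ lie within $5\kappa^2\rho$ of $z(s)$ for almost every $s\le t$. We compare both velocities with $\dot z(s)$ by Proposition \ref{prop:avg}(b), and find
\[|\dot y(s)-\dot z^t(s)|\le10\kappa^2\rho\;m_s(z(s),5\kappa^2\rho).\]
Now \eqref{eq:e} gives $\rho^2\le20\kappa^3\delta\rho<\rho^2$, a contradiction. Hence $e<\rho$ on $[0,T]$, and \eqref{eq:close} holds for all $s$. This proves the claim.

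The final assertion follows from Proposition \ref{prop:exist}(c).
\end{proof}

\begin{rem}\label{rem:local}
Let $L$ be autonomous, and let $H$ be finite near a product $C\times D$ of compact convex sets. Then $H$ is Lipschitz on $C\times D$ \cite[Theorem 35.1]{RocBook}, say with constant $c$. The function
\[\hat H(x,p):=\max_{\xi\in C}\,\min_{q\in D}\big\{H(\xi,q)-c|x-\xi|+c|p-q|\big\}\]
is concave-convex, globally Lipschitz, and equal to $H$ on $C\times D$. Theorem \ref{thm:discrete}, applied to $\hat H-\hat H(0)$, therefore covers the continuous-time and discrete-time trajectories of $H$ that remain in the interior of $C\times D$. In the setting of \cite{RW1}, $H$ is finite everywhere, so $C$ and $D$ may be arbitrary balls.
\end{rem}

\section{Examples}

\subsection{Sharpness of the results}
Let $H(x,p)=|p_1|$. Infinitely many trajectories start from each point of the hyperplane $p_1=0$, so the codimension in Theorem \ref{thm:unique} is optimal. Off this hyperplane, $\Phi_t(x,p)=(x+t\operatorname{sgn}(p_1)e_1,\,p)$. Thus $\Phi_t\notin W^{1,1}_{\rm loc}$. Moreover, for $R>t$, any function $k_R$ as in Theorem \ref{thm:liouville}(c) is at least $2t/|p_1|$ near the origin. The weak-type bound cannot be replaced by an integral bound.

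Differentiability and strict concavity-convexity do not prevent branching. Take $n=1$ and $H(x,p)=\frac12p^2-\frac23|x|^{3/2}$. For all $0\le a\le b$, the arc
\[x(t)=\tfrac1{144}\big((a-t)_+^4+(t-b)_+^4\big),\qquad p=\dot x,\]
is a trajectory. Its initial point does not depend on $b$, and describes a curve as $a$ varies.

The last instant must be excluded in Theorem \ref{thm:unique} when $T'$ is arbitrary. Take $L(x,v)=v^2/2$ with the constraint $\X\equiv[0,\infty)$, and $\PP\equiv\R$. From any point with $p_0<0<x_0<-Tp_0$, the trajectory reaches $x=0$ at time $T'=-x_0/p_0$. There $p$ may jump down by any amount.

The order in Theorem \ref{thm:discrete} is also optimal. Let $H(x,p)=\psi(p)-x$ with $\psi(p)=\sqrt{1+p^2}-1$. From every initial point,
\[x_N-x(T)=\tfrac h2\big(\psi'(p_0+T)-\psi'(p_0)\big)+O(h^2),\]
and the coefficient of $h$ is positive.

\subsection{Failure of uniqueness in discrete time}
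Take $n=1$ and a single step of \eqref{eq:dham}, with the finite convex Lagrangian
\[L(x,v)=\tfrac12\big((x+|x+v|)_+\big)^2.\]
The system is equivalent to $(p_1-p_0,p_1)\in\partial L(x_0,x_1-x_0)$. When $x_1\neq0$ and $x_0+|x_1|>0$, this reads
\[-p_0=x_0+|x_1|,\qquad p_1=-p_0\operatorname{sgn}x_1.\]
Every point of the open set $\{p_0<0,\ x_0+p_0<0\}$ therefore has the two successors $\pm(x_0+p_0,\,p_0)$. The endpoint relation is still cyclically monotone. Hence monotonicity alone does not imply Theorem \ref{thm:unique}, and the uniformity over all discrete-time trajectories in Theorem \ref{thm:discrete} has real content.

\subsection{Linear-convex problems}
Consider the dynamics $\dot x=A(t)x+B(t)u+\varphi(t)$, with a convex running cost $\ell_t(x,u)$ and a convex mixed constraint $(x,u)\in\Omega_t$. This is the continuous-time form of the models in \cite{DHS}, and its Lagrangian is
\[L_t(x,v)=\inf\{\ell_t(x,u)\mid(x,u)\in\Omega_t,\ v=A(t)x+B(t)u+\varphi(t)\}.\]
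Theorems \ref{thm:unique} and \ref{thm:liouville} apply as soon as each $L_t$ is proper and l.s.c. They require no controllability, Slater condition or strict convexity in $u$, and no information on switching or singular arcs.

If the data are autonomous, $\ell$ is finite and $\Omega=\R^n\times\mathcal U$ with $\mathcal U$ nonempty and compact, then $H$ is finite. In that case Theorem \ref{thm:discrete} applies on bounded sets through Remark \ref{rem:local}.

\section{Conclusion}
Convexity alone makes the Hamiltonian system of a Bolza problem deterministic outside a rectifiable set of codimension one, and its flow preserves volume. For Lipschitz Hamiltonians, the discrete-time characteristics of \cite{DHS} approximate this flow at the optimal order, although they need not be unique themselves.

Two limitations remain. The results concern typical points of phase space, and for a particular terminal cost the $n$-dimensional set of initial pairs $(\xi,-\eta)$ may lie inside $\Z$. Also, Theorem \ref{thm:discrete} does not cover trajectories that touch a state constraint, and we do not know whether its bound $1/\log\lambda$ can be improved to a power of $1/\lambda$.

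\end{document}
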